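\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathrm{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{\bf A Sharp Oracle Inequality for Decision Trees\\ Beyond Additive Models}
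\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klusowski and Tian proved that a CART or C4.5 tree of depth $K$ competes with the best additive model, up to an error of order $1/K$, under any distribution of the predictor variables. This paper proves a stronger oracle inequality, in which the additive competitor may change with the value that the tree currently predicts. The same trees then attain the same rate, still under any distribution, for many models with interactions of all orders. Examples include additive models with an unknown monotone link, ratios of additive functions, and order statistics. We also prove a lower bound for every individual bounded regression function, in terms of the same oracle. The bounds agree up to constants whenever the oracle risk decays polynomially, and they give a necessary and sufficient condition for distribution-free consistency. Finally, a continuous regression function is either learned uniformly over all distributions, or is missed under some distribution at every depth and by every pruning.
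\end{abstract}

\noindent{\it Keywords:} CART; C4.5; oracle inequality; interactions; implicit additivity; lower bounds

\section{Introduction}

A common reason to fit a decision tree is that the response may depend on the predictors through interactions. Another is that the predictors may be strongly dependent, in ways that nobody wishes to model. The theory of CART \citep{breiman1984} and C4.5 \citep{quinlan1993} has mostly treated these two situations separately. Results that allow interactions restrict the distribution of the predictors, and results that allow any distribution require an additive model.

The central result of the second kind is due to \citet[Theorem 4.3]{kt2024}. For a CART tree $T_K$ of depth $K$, grown on $N$ observations of $p$ variables, it reads
\begin{equation}\label{eq:KT}
\E\|\hat g(T_K)-g^*\|^2\le 2\inf_{g\in\cG^1}\Big\{\|g-g^*\|^2+\frac{\|g\|_{\TV}^2}{K+3}+C_1\frac{2^K\log^2(N)\log(Np)}{N}\Big\}.
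\end{equation}
Here $g^*$ is the true model, $\cG^1$ is the class of additive functions $g(\bx)=\sum_j g_j(x_j)$, and $\|g\|_{\TV}=\sum_j\TV(g_j)$ sums the total variations of the components. A companion inequality holds for C4.5. If $g^*$ is not approximately additive, the right side of \eqref{eq:KT} does not tend to zero. Some restriction on $g^*$ is unavoidable, as the exclusive-or function shows. We identify the exact restriction and prove the following (informal) statement:
\begin{quotation}
\noindent\textit{For every bounded regression function, the risk of a depth $K$ CART or C4.5 tree under the least favorable distribution of the predictors is governed by how well the level sets of that function can be separated by additive functions.}
\end{quotation}
The upper bound (Theorem~\ref{thm:oracle}) implies \eqref{eq:KT} and its C4.5 companion, under weaker conditions on the noise. The lower bound (Theorem~\ref{thm:lower}) holds for each regression function separately.

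\subsection{Prior art}

\paragraph{Regression trees.}
\citet{scornet2015} proved consistency for additive models in fixed dimension. The inequality \eqref{eq:KT} rests on the idea, from \citet{klusowski2020}, of comparing the best split with a random one. We use this idea throughout. Later work carried the analysis to other algorithms, with oblique splits \citep{cattaneo2024}, linear fits in the nodes \citep{raymaekers2023}, or new splitting criteria \citep{zhangluo2025,zhangma2026}.

For CART itself, interactions are usually handled by assuming that splits make enough progress. This is the role of the sufficient impurity decrease condition \citep{chi2022,mazumder2023,xucai2026} and of Assumption~2 in \citet{kt2024}. The first can give polynomial rates in $N$, but it is a joint hypothesis on the model and the predictor distribution. \citet{tan2024} nearly characterize the sparse functions that CART learns when the predictors are uniform on the Boolean cube. Our characterization concerns all distributions at once, and the answer is different: it excludes some models in which every variable has a main effect. Lower bounds for additive models appear in \citet{tan2022}.

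\paragraph{Classification trees.}
\citet{kearns1999} analyzed top down trees under a weak learning hypothesis, and \citet{blanc2020} treated monotone functions under product distributions. The closest precursor of our examples is \citet{kalai2004}. He observed that a monotone Lipschitz function of an additive model correlates with a stump under every distribution, and used this to learn such models with regression graphs, in which nodes may be merged. Proposition~\ref{prop:examples}(i) builds on his observation.

\subsection{Related work}

Competitors that depend on the predicted value occur in the study of multicalibration \citep{globus2023,gopalan2023}. Our use of the minimax theorem follows the duality between weak learning and margins in \citet{freund1996}. The tradeoff between fit and an $\ell_1$ norm is familiar from greedy approximation \citep{barron2008}. The term \emph{implicit additivity} comes from economics \citep{hanoch1975}. Oracle inequalities for globally optimal trees are given by \citet{xughosh2026}.

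\subsection{Organization}

Sections~\ref{sec:framework} and~\ref{sec:method} fix the setting and the algorithms. Section~\ref{sec:main} contains the oracle inequality and the lower bound. Section~\ref{sec:inter} applies them to models with interactions, and Section~\ref{sec:forests} treats random forests. Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material that follows.

\section{Statistical framework}\label{sec:framework}

We observe $N\ge3$ i.i.d.\ copies $(\bx_i,y_i)$ of a pair $(\bx,y)$. The vector $\bx$ has an arbitrary distribution on a Borel set $\cX\subset\R^p$. Let $\mu^*(\bx)=\E(y\mid\bx)$ and $g^*=h(\mu^*)$, where the link $h$ is given below. The norm $\|\cdot\|$ is that of $L_2(\PP_\bx)$. The letter $C$ denotes a positive universal constant whose value may change.

\subsection{Regression setting}

Here $h(u)=u$, and we put $\varphi(u)=u^2$. We assume only that $\E y^2<\infty$, and let $U>0$ be any number with
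\begin{equation}\label{eq:U}
\E\big(y^2\one(|y|>U)\big)\le U^2/N^2 .
\end{equation}
The inequality \eqref{eq:KT} assumes that $g^*$ is bounded and the noise is sub-Gaussian with parameter $\sigma^2$. In that case one can take $U=\|g^*\|_\infty+C\sigma\sqrt{\log N}$.

\subsection{Classification setting}

Here $y\in\{-1,1\}$, $U=1$, and
\[
h(u)=\log\frac{1+u}{1-u},\qquad \varphi(u)=(1+u)\log(1+u)+(1-u)\log(1-u).
\]
Let $\Err(g)$ be the mis-classification probability of the sign of $g$. If $\hat g=h(\hat\mu)$, then by the plug-in bound \citep[Theorem 1.1]{gyorfi2002},
\begin{equation}\label{eq:plugin}
\Err(\hat g)-\Err(g^*)\le\|\hat\mu-\mu^*\|.
\end{equation}

In both settings, let $d(u,c)=\varphi(u)-\varphi(c)-\varphi'(c)(u-c)$. This is the squared error in regression, and twice the binary relative entropy in classification. Since $\varphi''(u)$ equals $2$ or $2/(1-u^2)$,
\begin{equation}\label{eq:d}
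d(u,c)\ge(u-c)^2,\qquad\text{and}\qquad d(u,c)\le\tfrac43(u-c)^2\ \text{ if }|u|,|c|\le\tfrac12 .
\end{equation}
We will also use the identity
\begin{equation}\label{eq:biasvar}
\E\, d(Z,c)=\E\, d(Z,\E Z)+d(\E Z,c).
\end{equation}

\section{CART and C4.5 methodology}\label{sec:method}

We study the same algorithms as \citet{kt2024}. A node $\bt$ holds $N_\bt$ observations with mean response $\bar y_\bt$. A split $(j,s)$ sends those with $x_j\le s$ to $\bt_L$ and the others to $\bt_R$. Its impurity gain is
\[
\mathcal{IG}(j,s,\bt)=\sum_{\bt'\in\{\bt_L,\bt_R\}}\frac{N_{\bt'}}{N_\bt}\varphi(\bar y_{\bt'})-\varphi(\bar y_\bt)=\sum_{\bt'\in\{\bt_L,\bt_R\}}\frac{N_{\bt'}}{N_\bt}d(\bar y_{\bt'},\bar y_\bt).
\]
In the regression setting this is the reduction in variance, and the tree is called CART. In the classification setting it is twice the information gain, and the tree is called C4.5. Classification trees with the Gini criterion are CART trees with responses $\pm1$.

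Each node receives a split of largest gain, with ties broken arbitrarily. A node is left unsplit if its inputs all agree, its responses all agree, or it has depth $K$. The resulting tree is $T_K$, and $\bt\in T$ means that $\bt$ is a terminal node of $T$. For $\bx\in\bt$ the outputs are $\hat\mu(T)(\bx)=\bar y_\bt$ and $\hat g(T)(\bx)=h(\bar y_\bt)$.

\section{Main results}\label{sec:main}

\subsection{Large scale predictive models}

We first describe an explicit class of models that contains $\cG^1$. We then define the general oracle, which is needed for the lower bound to match.

\paragraph{Implicitly additive models.}
These are the functions whose value at $\bx$ is the root in $u$ of an additive equation $\sum_jg_j(x_j,u)=0$.

\begin{definition}\label{def:H}
Let $V\ge0$ and $\kappa\in[1,\infty]$. A Borel function $g$ belongs to $\cH(V,\kappa)$ if for every $u\in\R$ there is $H_u\in\cG^1$ with $\|H_u\|_{\TV}\le V$ such that, on $\cX$,
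\[
(g-u)H_u\ge(g-u)^2\qquad\text{and}\qquad|H_u|\le\kappa|g-u|.
\]
The second requirement is dropped when $\kappa=\infty$.
\end{definition}

An additive $g$ lies in $\cH(\|g\|_{\TV},1)$, with $H_u=g-u$. In general the functions $H_u$ at different levels need not be related to one another. Section~\ref{sec:inter} gives examples.

\paragraph{The oracle risk.}
A stump is a function $S(\bx)=\beta_0+\beta_1\one(x_j>s)$. Consider the pairs $(g,q)$ of real functions on $\cX$ that satisfy
\[
g(\bx)=\beta+\E_S S(\bx),\qquad q(\bx)\ge\E_S S(\bx)^2
\]
for some constant $\beta$ and some random stump $S$ with finitely many outcomes. Let $\cS$ be the closure of this set in the topology of pointwise convergence. The function $q$ is a pointwise version of the squared norm of $g$. Indeed, we check in Section~\ref{supp:prelim} that
\begin{equation}\label{eq:envelope}
\big(g,\ \|g\|_{\TV}^2/4\big)\in\cS\qquad\text{whenever }g\in\cG^1\text{ and }\|g\|_{\TV}<\infty .
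\end{equation}

\begin{definition}\label{def:Phi}
Let $M>0$, and let $\cC$ be the open interval $(\inf_\cX\mu^*,\sup_\cX\mu^*)$. An \emph{$M$-deficit} is a function of the form
\[
D(\bx)=\sup_{c\in\cC}\Big[d(\mu^*(\bx),c)-2(\mu^*(\bx)-c)\,g_c(\bx)+\frac{q_c(\bx)}{M}\Big]_+,\qquad (g_c,q_c)\in\cS,
\]
with $D=0$ if $\cC$ is empty. The \emph{oracle risk} and the \emph{uniform oracle risk} are
\[
\Phi(M)=\inf_D\E D(\bx),\qquad \Phi^*(M)=\inf_D\sup_{\bx\in\cX}D(\bx).
\]
The infima run over all $M$-deficits, and $\E$ is an outer expectation if $D$ is not measurable.
\end{definition}

The deficit is small when each $g_c$ is sufficiently positive above the level $c$, sufficiently negative below it, and has a small norm. Both risks are nonincreasing in $M$, and $\Phi\le\Phi^*$. The second depends only on the function $\mu^*$.

A tree of depth $K$ meets the oracle at several scales $M$, so its risk is bounded by an average of $\Phi$. For positive weights $w_1,\dots,w_K$ with sum one, put
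\begin{equation}\label{eq:Psi}
M_k=\frac{2(w_1+\dots+w_k)}{3w_k},\qquad\text{and let}\qquad \Psi_K=\inf_w\sum_{k=1}^Kw_k\Phi(M_k).
\end{equation}
Define $\Psi^*_K$ from $\Phi^*$ in the same way. The next lemma applies to both pairs. It says that $\Psi_K$ behaves like $\Phi(K)$.

\begin{lemma}\label{lmm:average}
(a) $\Psi_K\le K^{-1}\sum_{k=1}^K\Phi(2k/3)$.

(b) If $\Phi(M)\le a+b/M$ for all $M>0$, then $\Psi_K\le a+6b/(K+3)$.

(c) If $\Phi(M)\le bM^{-\alpha}$ for all $M>0$, then $\Psi_K\le C_\alpha bK^{-\alpha}$, where $C_\alpha$ depends only on $\alpha>0$.
\end{lemma}

\subsection{Empirical risk bound}

For a finitely supported distribution $Q$ on $\cX$, let
\[
c_Q=\E_Q\mu^*,\qquad v(Q)=\E_Q\,d(\mu^*,c_Q),\qquad G(Q)=\max_{j,s}\Var_Q\big(\E_Q(\mu^*\mid\one(x_j>s))\big).
\]
Thus $v(Q)$ is the impurity of noiseless responses, and $G(Q)$ is the largest reduction in their variance from one split.

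\begin{lemma}[Impurity gain]\label{lmm:gain}
For every $M$-deficit $D$ and every finitely supported $Q$,
\[
G(Q)\ge\big(v(Q)-\E_QD\big)/M .
\]
\end{lemma}

We apply the lemma to the empirical distribution $Q_\bt$ of the inputs in each node $\bt$. Different nodes use different competitors $g_c$. They share the same deficit, however, so the resulting bounds can be added. Let $\bar\mu_\bt=c_{Q_\bt}$, and define
\[
v_k=\sum_{\bt\in T_k}\frac{N_\bt}{N}v(Q_\bt),\qquad \zeta_k^2=\max_T\sum_{\bt\in T}\frac{N_\bt}{N}(\bar y_\bt-\bar\mu_\bt)^2 .
\]
The maximum is over all trees of depth at most $k$, greedy or not.

\begin{theorem}[Empirical risk bound]\label{thm:training}
Let $w_k$ and $M_k$ be as in \eqref{eq:Psi}, and let $D_k$ be an $M_k$-deficit. For every data set,
\[
v_K\le\sum_{k=1}^Kw_k\,\frac1N\sum_{i=1}^ND_k(\bx_i)+C\sum_{k=1}^K\chi(\zeta_k),
\]
where $\chi(z)=z^2$ for CART and $\chi(z)=z\log(8/z)$ for C4.5.
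\end{theorem}

\subsection{Oracle inequality}

Let $\rho=2^K\log(Np)/N$. Put $r_K=U^2\rho$ for CART and $r_K=\sqrt\rho\,\log(2+1/\rho)$ for C4.5.

\begin{theorem}[Oracle inequalities for CART and C4.5]\label{thm:oracle}
For every depth $K\ge1$ and every distribution of the predictors, both algorithms satisfy
\begin{equation}\label{eq:oracle}
\E\|\hat\mu(T_K)-\mu^*\|^2\le\tfrac43\Psi_K+Cr_K .
\end{equation}
In particular, CART satisfies
\begin{equation}\label{eq:oracleCART}
\E\|\hat g(T_K)-g^*\|^2\le\inf_{V,\kappa}\ \inf_{g\in\cH(V,\kappa)}\Big\{\tfrac43\kappa\|g-g^*\|^2+\frac{2V^2}{K+3}\Big\}+Cr_K,
\end{equation}
and C4.5 satisfies
\begin{equation}\label{eq:oracleC45}
\E\,\Err(\hat g(T_K))-\Err(g^*)\le\inf_{V,\kappa}\ \inf_{g\in\cH(V,\kappa)}\Big\{\sqrt\kappa\,\|g-g^*\|+\frac{V}{\sqrt{K+3}}\Big\}+C\sqrt{r_K},
\end{equation}
with the convention $\infty\cdot0=0$.
\end{theorem}

Restricting \eqref{eq:oracleCART} to additive $g$ gives \eqref{eq:KT}, with a smaller leading constant and one factor of $\log N$ fewer. The same restriction in \eqref{eq:oracleC45} gives the C4.5 inequality of \citet{kt2024}, with $\|g\|_{\TV}$ in place of their $2(\|g\|_{\TV}+\|g\|_\infty+3)$.

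\begin{remark}\label{rmk:weighted}
Non-constant functions $q$ improve the norm for additive models as well. Suppose that $g\in\cG^1$ has locally absolutely continuous components, and that the marginal distribution functions $F_j$ take values in $(0,1)$. Then $g$ may be used in \eqref{eq:oracleCART} and \eqref{eq:oracleC45} with $\kappa=1$ and
\[
V=2\sum_j\int|g_j'(s)|\sqrt{F_j(s)(1-F_j(s))}\,ds\ \le\ \|g\|_{\TV}.
\]
For a nonzero linear function of standard Gaussian predictors with any correlations, $V$ is a constant times the $\ell_1$ norm of the coefficients, although $\|g\|_{\TV}=\infty$.
\end{remark}

\subsection{Consistency}

The next corollary is immediate from Theorem~\ref{thm:oracle}.

\begin{corollary}\label{cor:consistent}
Consider a sequence of problems with $g_N^*\in\cH(V_N,\infty)$. If $V_N=o(\sqrt{K_N})$ and $U_N^22^{K_N}\log(Np_N)/N\to0$, then the left sides of \eqref{eq:oracleCART} and \eqref{eq:oracleC45} tend to zero.
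\end{corollary}

For example, let $\log p_N\asymp N^{1-\xi}$ with $\xi\in(0,1)$, $K_N=\lfloor(\xi/2)\log_2N\rfloor$, $V_N=O(1)$ and $U_N^2=O(\log N)$. The rates are then $1/\log N$ for regression and $1/\sqrt{\log N}$ for classification, as for additive models.

\subsection{Optimality}

Fix a Borel function $f:\cX_0\to[-\frac12,\frac12]$, where $\cX_0\subset\R^{p_0}$. Let $\Phi^*$ and $\Psi_K^*$ be computed for $f$ on $\cX_0$. For either algorithm, define the worst-case risk
\[
R_K(f)=\sup\ \E\|\hat\mu(T_K)-f\|^2 .
\]
The supremum is over all distributions with $\bx\in\cX_0\times\R^{p-p_0}$, $y\in\{-1,1\}$ and $\E(y\mid\bx)=f(x_1,\dots,x_{p_0})$. Only the distribution of the predictors varies.

\begin{theorem}[Sharpness at every regression function]\label{thm:lower}
There is a universal constant $C_0$ such that, for every $f$, whenever $2\le2^K\le N$ and $p\ge p_0+C_0K$,
\[
\tfrac18\Phi^*(C_0K)-2^{-K}-C_0K\Big(\frac{\log(Np)}{N}\Big)^{1/6}\ \le\ R_K(f)\ \le\ \tfrac43\Psi^*_K+Cr_K .
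\]
\end{theorem}

The lower bound starts from the fact that Lemma~\ref{lmm:gain} loses nothing in a single node.

\begin{lemma}[Duality]\label{lmm:dual}
If $|\mu^*|\le\frac12$, then $\Phi^*(M)=\sup_Q\{v(Q)-MG(Q)\}$, where $Q$ ranges over the finitely supported distributions.
\end{lemma}

The lemma supplies a distribution with large impurity and no good first split. This alone says little about depth $K$, since one poor split can expose many good ones. We therefore add $O(K)$ binary variables, each of which cuts a small piece off the node and beats all the relevant variables. The sizes of the pieces make the greedy rule remove mass at nearly the same pace from every range of values of $f$ that matters. The distribution in the remaining node keeps its shape, and the relevant variables stay unattractive for $K$ steps.

\begin{corollary}[Exact condition and exact rate]\label{cor:iff}
Let $f_N$ be any functions as above, of $p_{0,N}$ variables, with uniform oracle risks $\Phi_N^*$. Suppose that $L_N=\log_2(N/\log(Np_N))\to\infty$ and $p_N\ge p_{0,N}+C_0L_N$.

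(a) $R_{\lceil\xi L_N\rceil}(f_N)\to0$ for every $\xi\in(0,1)$ if and only if $\Phi_N^*(\xi L_N)\to0$ for every $\xi\in(0,1)$.

(b) If $f_N=f$ and $\Phi^*(M)\asymp M^{-\alpha}$ as $M\to\infty$ for some $\alpha>0$, then $R_{\lceil\xi L_N\rceil}(f)\asymp L_N^{-\alpha}$ for every $\xi\in(0,1)$.
\end{corollary}

\begin{remark}
Like \eqref{eq:KT}, Theorem~\ref{thm:lower} concerns trees stopped at depth $K$. A deeper tree that is then pruned may do better on the distributions we construct. Our only lower bound for arbitrary pruning is the qualitative one in Theorem~\ref{thm:dichotomy}.
\end{remark}

\section{Models with interactions}\label{sec:inter}

Each of the following models is covered by Theorem~\ref{thm:oracle}, with no hypothesis on impurity gains.

\begin{proposition}\label{prop:examples}
Let $a,b\in\cG^1$ have finite norms. Then $g\in\cH(V,\kappa)$ in each of these cases.
\begin{enumerate}
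\item[(i)] \emph{Unknown link.} $g=\phi(a(\bx))$, where the difference quotients of $\phi$ lie in $[L/\kappa,L]$ on a closed interval containing the range of $a$. Here $V=L\|a\|_{\TV}$, and $\kappa=\infty$ is allowed.
\item[(ii)] \emph{Varying link.} $g=F(a(\bx),x_1)$ with $x_1\in[0,1]$, where $F:\R\times[0,1]\to\R$ has difference quotients in $[L/\kappa,L]$ in its first argument and is $L'$-Lipschitz in its second. Here $L>0$, $\kappa<\infty$ and $V=L\|a\|_{\TV}+\kappa L'$.
\item[(iii)] \emph{Ratios.} $g=a/b$, where $1\le b\le\kappa$ and $|g|\le B$. Here $V=\|a\|_{\TV}+B\|b\|_{\TV}$.
\item[(iv)] \emph{Order statistics.} $g$ is the $k$th largest of $g_1(x_1),\dots,g_n(x_n)$, where the $g_j$ are monotone with values in $[0,1]$. Here $V=2n$ and $\kappa=\infty$.
\end{enumerate}
\end{proposition}

Case (i) includes products of univariate factors whose logarithms have bounded variation. It also shows that Gini trees are consistent for logistic and probit additive models, a case that \citet{kt2024} set aside. Case (ii) includes every Lipschitz function on $[0,1]^2$ whose slope in one variable has a positive lower bound.

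Rougher links give other rates, through \eqref{eq:oracle} and Lemma~\ref{lmm:average}(c).

\begin{proposition}\label{prop:rough}
Consider CART, or C4.5 with $|\mu^*|\le\frac12$. Let $\mu^*=\phi(a(\bx))$, where $\phi:\R\to\R$ is nondecreasing, $a\in\cG^1$ and $\|a\|_{\TV}\le V$. Let $\alpha\in(0,1]$.

(a) If $|\phi(z)-\phi(z')|\le L|z-z'|^\alpha$, then $\Phi^*(M)\le CL^2(V^2/M)^\alpha$.

(b) If $|\phi|\le1$ and $a(\bx)$ has a density bounded by $B$, then $\Phi(M)\le C(B^2V^2/M)^{1/3}$.

(c) For $\mu^*=\frac12\sgn(x_1-x_2)|x_1-x_2|^\alpha$ on $[0,1]^2$, $\Phi^*(M)\asymp M^{-\alpha}$ for $M\ge1$.
\end{proposition}

Part (b) allows jumps, so it covers Gini trees on separable data with no margin. By part (c), every exponent in $(0,1]$ occurs in Corollary~\ref{cor:iff}(b). With $\alpha=1$, it shows that the order $1/K$ in \eqref{eq:KT} and \eqref{eq:oracleCART} is attained by a fixed linear function.

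For continuous models, consistency has a simple description. Call a distribution $Q$ on $\cX_0$ \emph{masking} for $f$ if $\Var_Q(f)>0$ while $\E_Q(f\mid x_j)$ is constant for every $j$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\cX_0$ be compact and $f:\cX_0\to[-\frac12,\frac12]$ continuous. Consider either algorithm.

(a) If $f$ has no masking distribution, then $R_{K_N}(f)\to0$ whenever $K_N\to\infty$ and $2^{K_N}\log(Np_N)/N\to0$.

(b) Suppose that $Q$ is masking. Draw $(x_1,\dots,x_{p_0})$ from $Q$ and $y\in\{-1,1\}$ with mean $f$, and append $N^4$ independent uniform variables. Break ties in favor of the variable with the largest index. With probability tending to one, every pruning $T$ of the fully grown tree satisfies $\|\hat\mu(T)-f\|^2\ge\Var_Q(f)$.
\end{theorem}

The proof of (b) compares the tree with one that never sees the relevant variables, in the spirit of the coupling in \citet{tan2024}.

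To illustrate, consider two models on the unit cube, rescaled to lie in $[-\frac12,\frac12]$. The model $x_1+x_2+x_3+x_1x_2$ has no masking distribution, because each of its level sets is given by an additive equation,
\[
\log(1+x_1)+\log(1+x_2)-\log\max\{u+1-x_3,\tfrac12\}=0,
\]
whose left side has the sign of $f-u$ before rescaling. The model $x_1+x_2+x_3+x_4+x_1x_2+x_3x_4$ is masked by the uniform distribution on the four points $1100$, $0011$, $1010$ and $0101$. Thus strict monotonicity in every variable does not protect even a pairwise interaction model.

\section{Random forests}\label{sec:forests}

Consider the version of the forest of \citet{breiman2001} studied by \citet{kt2024}. Each CART tree is grown to depth $K$ on a subsample of size $a_N\ge3$, drawn without replacement. At each level, every terminal node is offered a fresh uniformly random set of $m$ variables. The outputs of the trees are averaged.

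\begin{theorem}[Oracle inequality for random forests]\label{thm:forest}
The forest satisfies \eqref{eq:oracle} with $N$ replaced by $a_N$ and $\Phi(M)$ by $\Phi(mM/p)$. In particular, it satisfies \eqref{eq:oracleCART} with $N$ replaced by $a_N$ and $V^2$ by $(p/m)V^2$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The distribution-free guarantee for CART and C4.5 needs additivity only at one level of the regression function at a time. This admits many models with interactions, and the lower bound shows that no further models can be admitted for trees stopped by depth. It remains open to determine, function by function, the worst-case rate of the best pruned tree.

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Preliminaries}\label{supp:prelim}

Write $\ell=\log(Np)$ and $\|z\|_N^2=N^{-1}\sum_iz_i^2$, identifying a function with its values on the sample. The set $\cS$ is closed under the maps $(g,q)\mapsto(\beta+\lambda g,\lambda^2q)$.

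\begin{proof}[Proof of \eqref{eq:envelope}]
Fix a finite set of points. Telescoping each component along its ordered values gives, on this set,
\[
g=\beta+\sum_la_l\big(\one(x_{j_l}>s_l)-\tfrac12\big),\qquad A=\sum_l|a_l|\le\|g\|_{\TV}.
\]
Let $S=A\,\sgn(a_l)(\one(x_{j_l}>s_l)-\frac12)$ with probability $|a_l|/A$, or $S=0$ if $A=0$. Then $g=\beta+\E_SS$ on the finite set, and $S^2\le\|g\|^2_{\TV}/4$. Since the finite set is arbitrary, the pair lies in the closure $\cS$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:average}]
For (a), take equal weights. For (b), take $w_k=2k/(K(K+1))$, so that $M_k=(k+1)/3$. By concavity of $k\mapsto k/(k+1)$,
\[
\sum_k\frac{w_k}{M_k}=\frac{6}{K+1}\cdot\frac1K\sum_k\frac{k}{k+1}\le\frac{6}{K+3}.
\]
For (c), take $w_k$ proportional to $k^\alpha$. Since $\sum_{l\le k}l^\alpha\ge k^{\alpha+1}/(\alpha+1)$, we have $M_k\ge2k/(3\alpha+3)$ and $w_k\le(\alpha+1)k^\alpha/K^{\alpha+1}$. Each term $w_k\Phi(M_k)$ is therefore at most $C_\alpha bK^{-\alpha-1}$.
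\end{proof}

\section{Main results}

\subsection{Impurity gain}

\begin{proof}[Proof of Lemma~\ref{lmm:gain}]
Put $c=c_Q$. If $c\notin\cC$, then $\mu^*$ is constant under $Q$, so $v(Q)=0$ and the claim holds. Suppose that $c\in\cC$. For a stump $S$ with split $(j,s)$, let $Z=\E_Q(\mu^*-c\mid\one(x_j>s))$. Then
\[
2\E_Q((\mu^*-c)S)=2\E_Q(ZS)\le M\E_QZ^2+\E_QS^2/M\le MG(Q)+\E_QS^2/M .
\]
Average over a random stump, and use $\E_Q(\mu^*-c)=0$ to add a constant $\beta$. This gives
\[
2\E_Q((\mu^*-c)g)\le MG(Q)+\E_Qq/M .
\]
The inequality involves finitely many points, so it extends to all $(g,q)\in\cS$. Taking $(g,q)=(g_c,q_c)$ yields $\E_QD\ge v(Q)-MG(Q)$.
\end{proof}

\subsection{Empirical risk}

\begin{proof}[Proof of Theorem~\ref{thm:training}]
For a vector $z$ with node averages $\bar z_\bt$, let $F_z(T)=\sum_{\bt\in T}(N_\bt/N)\varphi(\bar z_\bt)$. Then $v_{k-1}-v_k=F_{\mu^*}(T_k)-F_{\mu^*}(T_{k-1})$, where $T_0$ is the root.

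Call $T$ a refinement of $T_{k-1}$ if it splits each terminal node of $T_{k-1}$ at most once. The tree $T_k$ maximizes $F_y$ over refinements, because a node left unsplit has no split of positive gain. Let $T'$ be the refinement that uses a split attaining $G(Q_\bt)$ in each node, and let $G_k=\sum_{\bt\in T_{k-1}}(N_\bt/N)G(Q_\bt)$. We claim that
\begin{equation}\label{eq:step}
v_{k-1}-v_k\ge\tfrac23G_k-C\chi(\zeta_k).
\end{equation}

\emph{CART.} Let $\Pi_T$ be the orthogonal projection that averages within the terminal nodes of $T$. For every refinement $T$,
\[
F_z(T)-F_z(T_{k-1})=\|(\Pi_T-\Pi_{T_{k-1}})z\|_N^2,\qquad \|(\Pi_T-\Pi_{T_{k-1}})(y-\mu^*)\|_N\le\zeta_k .
\]
Apply the triangle inequality at $T_k$ and at $T'$, and use $F_y(T_k)\ge F_y(T')$. This gives $\sqrt{G_k}\le\sqrt{v_{k-1}-v_k}+2\zeta_k$. Hence $G_k\le\frac32(v_{k-1}-v_k)+12\zeta_k^2$.

\emph{C4.5.} Since $|1+\log z|\le2\log(8/z)$ on $(0,2]$, integration gives $|\varphi(u)-\varphi(u')|\le C\chi(|u-u'|)$ on $[-1,1]$. The function $\chi$ is increasing and concave on $[0,2]$. By Jensen's inequality, $|F_y(T)-F_{\mu^*}(T)|\le C\chi(\zeta_k)$ for every refinement $T$. Hence $F_{\mu^*}(T_k)\ge F_{\mu^*}(T')-C\chi(\zeta_k)$. By \eqref{eq:d}, $F_{\mu^*}(T')-F_{\mu^*}(T_{k-1})\ge G_k$. This proves \eqref{eq:step}.

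Let $\bar D_k=N^{-1}\sum_iD_k(\bx_i)$ and $W_k=w_1+\dots+w_k$. Summing Lemma~\ref{lmm:gain} over the nodes gives $\frac23G_k\ge(w_k/W_k)(v_{k-1}-\bar D_k)$. With \eqref{eq:step}, this yields
\[
W_kv_k\le W_{k-1}v_{k-1}+w_k\bar D_k+C\chi(\zeta_k).
\]
Sum over $k$, using $W_0=0$ and $W_K=1$.
\end{proof}

\subsection{Oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By \eqref{eq:U}, $\E y^2\le2U^2$. So on every data set,
\begin{equation}\label{eq:crude}
\|\hat\mu(T_K)-\mu^*\|^2\le6U^2+2\sum_iy_i^2\one(|y_i|>U).
\end{equation}
The last sum has expectation at most $U^2/N$. We may therefore assume that $\rho\le1$. Moreover, an event of probability at most $C/N$ contributes at most $CU^2/N$ to the risk and can be discarded.

\emph{Step 1: noise.} Let $\mu_U(\bx)=\E(y\one(|y|\le U)\mid\bx)$. By \eqref{eq:U}, $\|\mu^*-\mu_U\|\le U/N$. By Markov's inequality, outside an event of probability $2/N$,
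\begin{equation}\label{eq:trunc}
\max_i|y_i|\le U\qquad\text{and}\qquad\|\mu^*-\mu_U\|_N^2\le U^2/N .
\end{equation}
Given the inputs, the variables $\varepsilon_i=y_i\one(|y_i|\le U)-\mu_U(\bx_i)$ are independent and centered, with ranges of length at most $2U$. By Hoeffding's lemma, $\E\exp(N_\bt\bar\varepsilon_\bt^2/(4U^2))\le\sqrt2$ for any fixed set $\bt$ of observations. Disjoint sets give independent variables. So for a fixed partition with at most $2^k$ cells,
\[
\PP\Big(\sum_\bt N_\bt\bar\varepsilon_\bt^2>12U^22^k\ell\Big)\le(Np)^{-2\cdot2^k}.
\]
Trees of depth at most $k$ induce at most $(Np)^{2^k}$ partitions of $N$ points. A union bound over partitions and $k$, together with \eqref{eq:trunc}, shows that outside an event of probability $C/N$,
\[
\zeta_k^2\le CU^22^{k-K}\rho\qquad\text{for all }k\le K .
\]
Summing over $k$ gives $\zeta_K^2+\sum_k\chi(\zeta_k)\le Cr_K$ for both algorithms.

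\emph{Step 2: from the sample to the population.} We use Theorem 11.4 of \citet{gyorfi2002} with noiseless responses and $\epsilon=1/5$. It states that if $f_0$ and all functions in a class $\mathcal F$ are bounded by one, then for $\alpha,\beta>0$,
\[
\PP\Big(\exists f\in\mathcal F:\ \tfrac45\|f-f_0\|^2\ge\|f-f_0\|_N^2+\tfrac{\alpha+\beta}{5}\Big)\le14\,\mathcal N(\beta/100)\,e^{-\alpha N/8025}.
\]
Here $\mathcal N$ is the largest empirical $L_1$ covering number of $\mathcal F$ on $N$ points. Take $f_0=\mu_U/U$, and let $\mathcal F$ consist of the functions bounded by one that are constant on the terminal nodes of a tree of depth at most $K$. With $\beta=1/N$, we have $\mathcal N(\beta/100)\le(CN^2p)^{2^K}$. The choice $\alpha=C\rho$ makes the probability at most $1/N$. Thus, outside the discarded events,
\[
\|\hat\mu(T_K)-\mu_U\|^2\le\tfrac54\|\hat\mu(T_K)-\mu_U\|_N^2+CU^2\rho .
\]
Replace $\mu_U$ by $\mu^*$ on both sides, using the triangle inequality and $\frac54<\frac43$. Then use Pythagoras' theorem and \eqref{eq:d}. The result is
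\[
\|\hat\mu(T_K)-\mu^*\|^2\le\tfrac43\|\hat\mu(T_K)-\mu^*\|_N^2+CU^2\rho\le\tfrac43(v_K+\zeta_K^2)+CU^2\rho .
\]
Insert Theorem~\ref{thm:training} and take expectations, recalling that deficits are nonnegative. The infimum over the deficits and the weights gives \eqref{eq:oracle}.

\emph{Step 3: implicitly additive competitors.} Let $g\in\cH(V,\kappa)$ and $\nu=h^{-1}(g)$. Take $g_c=H_{h(c)}$ for CART and $g_c=\frac12H_{h(c)}$ for C4.5. Suppose first that $\kappa<\infty$. At each $\bx$ we have $2g_c=\lambda(\varphi'(\nu)-\varphi'(c))$ for some $\lambda\in[1,\kappa]$. Since $d\ge0$,
\begin{align*}
d(\mu^*,c)-2(\mu^*-c)g_c&\le\lambda\big[d(\mu^*,c)-(\mu^*-c)(\varphi'(\nu)-\varphi'(c))\big]\\
&=\lambda\big[d(\mu^*,\nu)-d(c,\nu)\big]\le\kappa\,d(\mu^*,\nu).
\end{align*}
If $\kappa=\infty$, only points with $\nu=\mu^*$ matter. There the left side is zero when $\mu^*=c$, and is at most zero by the same calculation when $\mu^*\ne c$.

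For CART, $d(\mu^*,\nu)=(g-g^*)^2$. For C4.5, $d(\mu^*,\nu)\le(g-g^*)^2/4$, because the logistic loss has second derivative at most $1/4$. By \eqref{eq:envelope},
\[
\Phi(M)\le\kappa\|g-g^*\|^2+\frac{V^2}{4M}
\]
for CART, and one quarter of this bound holds for C4.5. Now \eqref{eq:oracleCART} and \eqref{eq:oracleC45} follow from \eqref{eq:oracle}, Lemma~\ref{lmm:average}(b) and \eqref{eq:plugin}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:weighted}]
Assume that $0<V<\infty$, and write $\sigma_j=\sqrt{F_j(1-F_j)}$. Draw $(j,s)$ with density $2|g_j'(s)|\sigma_j(s)/V$, and let
\[
S(\bx)=\frac V2\,\sgn(g_j'(s))\,\frac{F_j(s)-\one(x_j\le s)}{\sigma_j(s)},\qquad q(\bx)=\E_SS(\bx)^2 .
\]
For fixed $\bx$, the variable $S(\bx)$ is bounded, since $F_j$ is monotone and $0<F_j(x_j)<1$. We have $\E_SS(\bx)-\E_SS(\bx')=g(\bx)-g(\bx')$ and $\E q(\bx)=V^2/4$. By the law of large numbers, $(g,q)\in\cS$. Use this pair in place of \eqref{eq:envelope} in Step 3.
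\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Lemma~\ref{lmm:dual}]
Let $a\ge0$ be the supremum. Lemma~\ref{lmm:gain} gives $a\le\Phi^*(M)$.

For the converse, fix $c\in\cC$ and a finite set $F\subset\cX$. Consider the game in which one player picks $\bx\in F$, and the other picks $\beta\in[-1,1]$ and a stump with $|S|\le M$. The payoff is
\[
d(\mu^*(\bx),c)-2(\mu^*(\bx)-c)(\beta+S(\bx))+S(\bx)^2/M .
\]
Against a distribution $Q$ on $F$, take a split $(j,s)$ attaining $G(Q)$, and play
\[
S=M\big(\E_Q(\mu^*\mid\one(x_j>s))-c_Q\big),\qquad\beta=\frac{d(c_Q,c)}{2(c_Q-c)} .
\]
Here $\beta=0$ if $c_Q=c$, and $S=0$ if $G(Q)=0$. These moves are allowed, by \eqref{eq:d}. By \eqref{eq:biasvar}, the expected payoff is $v(Q)-2MG(Q)+MG(Q)\le a$.

The payoff vectors form a compact subset of $\R^F$. By the minimax theorem, some finite mixture of moves $(\beta,S)$ has payoff at most $a$ at every point of $F$. Hence there is $(g,q)\in\cS$, with $|g|\le M+1$ and $0\le q\le M^2$, such that
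\[
d(\mu^*,c)-2(\mu^*-c)g+q/M\le a\qquad\text{on }F .
\]
The pairs in $\cS$ with these bounds form a compact set, by Tychonoff's theorem. By the finite intersection property, one pair $(g_c,q_c)$ satisfies the inequality on all of $\cX$. Doing this for each $c$ gives a deficit bounded by $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound follows from \eqref{eq:oracle}, since a deficit for $f$ remains a deficit when variables are appended.

For the lower bound, let $A\ge16$ be a large universal constant and $\eta\le1/6$ a small one, both fixed below. The constants $C$ in this proof do not depend on them. Put $M=2AK/\eta^2$, and assume that $\Phi^*(M)>0$. By Lemma~\ref{lmm:dual}, there is a finitely supported $Q$ on $\cX_0$ with $v(Q)-MG(Q)\ge\frac23\Phi^*(M)$. Let
\[
c=\E_Qf,\qquad r=f-c,\qquad v=\E_Qr^2,\qquad\gamma=\frac{\eta v}{AK}.
\]
By \eqref{eq:d}, $v\ge\frac12\Phi^*(M)$ and $G(Q)\le\frac43v/M\le\eta\gamma$. Therefore
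\begin{equation}\label{eq:hard}
|\E_Q(r\one_B)|\le\sqrt{\eta\gamma\,Q(B)}
\end{equation}
for every \emph{half-space} $B$. By this we mean a set $\{x_j\le s\}$ or $\{x_j>s\}$ with $j\le p_0$, or the whole space.

We take $C_0\ge2A/\eta^2$, so that $\Phi^*(C_0K)\le2v$. The claimed bound is trivial unless
\begin{equation}\label{eq:nontrivial}
v\ge2^{-K}\qquad\text{and}\qquad v\ge C_0K(\ell/N)^{1/6}.
\end{equation}
Under \eqref{eq:nontrivial}, it suffices to construct a distribution with risk at least $v/4$.

\emph{Step 1: the distribution.} For $a\in\{\pm2^{-i}:i\ge0\}$, define the \emph{shell} $E_a=\{\frac12<r/a\le1\}$. Let $\pi_a=Q(E_a)$, let $f_a$ be the mean of $f$ on $E_a$, and put $u_a=\pi_ad(f_a,c)$, with $u_a=0$ if $\pi_a=0$. By \eqref{eq:d},
\[
\tfrac14\pi_aa^2\le u_a\le\tfrac43\pi_aa^2,\qquad\sum_au_a\le\tfrac43v .
\]
Call a shell \emph{heavy} if $u_a\ge\gamma/\eta$, and \emph{light} otherwise. A heavy shell satisfies
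\begin{equation}\label{eq:heavy}
\gamma/a^2\le\tfrac43\eta\le1 .
\end{equation}
Since $\gamma/\eta=v/(AK)$ and $v\ge2^{-K}$, we can fix $A$ so large that
\[
\sum_{\text{light}}\pi_aa^2\le\sum_a\min\Big\{a^2,\frac{4v}{AK}\Big\}\le\frac{Cv}{AK}\log\frac{2AK}{v}\le\frac v2 .
\]
As $v\le\sum_a\pi_aa^2$, it follows that $\sum_{\text{heavy}}u_a\ge v/8$.

Draw $(x_1,\dots,x_{p_0})$ from $Q$, and let $\omega$ be an independent uniform variable on $[0,1]$. For each heavy shell, set $\theta_{a,0}=0$. As long as $\theta_{a,i}\le\eta$, define
\[
\theta_{a,i+1}=\theta_{a,i}+\frac{\gamma}{u_a}\Big(2-\frac{\theta_{a,i}}{\eta}\Big),
\]
and call $E_a\cap\{\theta_{a,i}\le\omega<\theta_{a,i+1}\}$ a \emph{piece} with \emph{position} $\theta_{a,i}$.

The increments lie between $\gamma/u_a$ and $2\gamma/u_a\le2\eta$. So the pieces of a heavy shell cover its part with $\omega\le\eta$, and they lie within $\{\omega<3\eta\}$. Their number is between $\eta u_a/(2\gamma)$ and $2\eta u_a/\gamma$. In total, there are at least $AK/16\ge K$ pieces and at most $3AK\le C_0K$.

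Append the indicator of each piece as a new predictor, and set any remaining predictors to zero. Given the predictors and $\omega$, let $y\in\{-1,1\}$ have mean $f$.

A \emph{core} is the complement of a union of pieces. Every core contains $\{\omega\ge\frac12\}$. Consequently, if a core is a terminal node of $T_K$, then $\|\hat\mu(T_K)-f\|^2\ge v/2$. We show that this happens with probability at least $\frac12$.

\emph{Step 2: sampling error.} Call $(N_\bt/N)\mathcal{IG}(j,s,\bt)$ the empirical \emph{score} of a split. Its population score is the same expression under $\PP$.

The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} says that an empirical distribution function has uniform error above $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$. For a core $\bt$, a variable $j$ and a label $y_0$, apply it to the variable that equals $x_j$ on $\bt\cap\{y=y_0\}$ and $+\infty$ elsewhere. There are at most $2^{3AK}\le N^{3A}$ cores. So with probability at least $\frac12$, all events $\bt\cap\{x_j\le s,\ y=y_0\}$ have empirical frequency within $C\sqrt{A\ell/N}$ of their probability.

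A score is a signed sum of three terms $(z_++z_-)\varphi\big(\frac{z_+-z_-}{z_++z_-}\big)$, where $z_\pm$ are the masses of the two labels in a node. For either $\varphi$, this term is H\"older continuous with exponent $\frac12$. Hence, on the event above, all empirical scores at all cores are within
\[
C(A\ell/N)^{1/4}\le\gamma^{3/2}
\]
of the population scores. The last inequality follows from \eqref{eq:nontrivial} when $C_0$ is large in terms of $A$ and $\eta$. We work on this event from now on.

\emph{Step 3: the original variables have low scores.} For a core $\bt$, let $\lambda_a$ be the fraction of the mass of $E_a$ that has been removed. Put $e_a=\sqrt{\eta\gamma}/|a|$. Call $\bt$ \emph{even} if there is $\lambda\in[0,\eta]$ such that
\[
|\lambda_a-\lambda|\le e_a+2\gamma/u_a\qquad\text{for every heavy shell.}
\]
The root is even. Let $\bt$ be even, let $B$ be a half-space, and put $b=Q(B)$. Then
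\[
\E(r\one_{\bt\cap B})=(1-\lambda)\E_Q(r\one_B)+\sum_a(\lambda-\lambda_a)\E_Q(r\one_{B\cap E_a}),
\]
where $|\E_Q(r\one_{B\cap E_a})|\le|a|\,Q(B\cap E_a)\le\min\{b|a|,\ 4u_a/|a|\}$.

The terms $e_a$ contribute at most $\sqrt{\eta\gamma}\,b$ to the sum. What remains of $|\lambda-\lambda_a|$ is at most $2\min\{\eta,\gamma/u_a\}$. This holds for heavy shells by definition, and for light shells because there $\lambda_a=0$. So the remaining contribution is at most
\[
2\sum_a\min\{\eta b|a|,\ 4\gamma/|a|\}\le C\sqrt{\eta\gamma b}.
\]
Indeed, for each sign of $a$, the sum consists of two geometric series whose terms are at most $2\sqrt{\eta\gamma b}$. Together with \eqref{eq:hard}, this gives
\begin{equation}\label{eq:balance}
|\E(r\one_{\bt\cap B})|\le C\sqrt{\eta\gamma b}.
\end{equation}

Write $c_E$ for the mean of $f$ on an event $E$. Since $\PP(\bt\cap B)\ge b/2$, taking $B$ to be the whole space shows that $|c_\bt-c|\le C\sqrt{\eta\gamma}\le\sqrt\gamma$ for small $\eta$. By \eqref{eq:biasvar}, \eqref{eq:d} and \eqref{eq:balance}, a split on an original variable has population score at most
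\[
\sum_B\PP(\bt\cap B)\,d(c_{\bt\cap B},c)\le C\eta\gamma,
\]
where $B$ runs over its two sides. Since $\gamma\le\eta$, its empirical score is less than $\gamma/2$ for small $\eta$.

\emph{Step 4: the pieces have high scores.} Let $\bt$ be even. Consider a piece in $\bt$ from the shell $E_a$, with position $\theta$ and probability $\pi$. By construction,
\[
\pi\,d(f_a,c)=\gamma(2-\theta/\eta),\qquad\pi\le8\gamma/a^2 .
\]
Let $\bt'$ be the core left after removing it. The population score of this split is
\[
\pi\,d(f_a,c_\bt)+\PP(\bt')\,d(c_{\bt'},c_\bt).
\]
We have $|c_\bt-c|\le\sqrt\gamma\le|a|$ and $|f_a-c|\le|a|$. Since $\partial_zd(u,z)=-\varphi''(z)(u-z)$, it follows that $|d(f_a,c_\bt)-d(f_a,c)|\le C\sqrt\gamma\,|a|$. Also,
\[
|c_{\bt'}-c_\bt|=\frac{\pi|f_a-c_\bt|}{\PP(\bt')}\le\frac{32\gamma}{|a|},
\]
so the second term of the score is at most $C\gamma^2/a^2\le C\gamma^{3/2}/|a|$. The sampling error is at most $\gamma^{3/2}\le\gamma^{3/2}/|a|$. The empirical score can therefore be written as
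\[
\gamma(2-\hat\theta/\eta),\qquad\text{where}\quad|\hat\theta-\theta|\le C\eta\sqrt\gamma/|a| .
\]
We call $\hat\theta$ the \emph{apparent position} of the piece at $\bt$. Now fix $\eta$ small enough for Step 3, and so that $|\hat\theta-\theta|\le\min\{e_a,\eta/2\}$. This is possible by \eqref{eq:heavy}. The empirical score is then at least $\gamma/2$.

Thus, at an even core that still contains a piece, the algorithm removes a piece of smallest apparent position.

\emph{Step 5: the cores stay even.} Suppose that the first $k\le K$ cores visited, starting with the root, are even. Each of them contains a piece, so $k$ pieces are removed. Let $\lambda$ be the largest apparent position that one of these had when it was removed.

Every removed piece of $E_a$ has position at most $\lambda+e_a$. Every remaining piece of $E_a$ has position at least $\lambda-e_a$, because it was passed over at the step that attained $\lambda$. All positions lie in $[0,\eta]$, so both statements still hold after clipping $\lambda$ to $[0,\eta]$.

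The values of $\omega$ removed from a heavy shell $E_a$ therefore include $[0,\lambda-e_a)$ and lie within $[0,\lambda+e_a+2\gamma/u_a]$. Hence the next core is even. By induction, $T_K$ has a core as a terminal node, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
For $K=\lceil\xi L_N\rceil$ and large $N$, Theorem~\ref{thm:lower} applies, and all its remainder terms are exponentially small in $L_N$. Taking $g_c=q_c=0$ shows that $\Phi^*_N\le\frac43$. In (a), sufficiency follows from this bound and Lemma~\ref{lmm:average}(a). Necessity follows from the lower bound, since $\xi$ is arbitrary and $\Phi_N^*$ is nonincreasing. Part (b) follows from the lower bound and Lemma~\ref{lmm:average}(c).
\end{proof}

\section{Models with interactions}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
If $g$ takes values in $[u_0,u_1]$, it is enough to define $H_u$ on this interval. For $u>u_1$, one may then take $H_{u_1}-(u-u_1)$ if $\kappa<\infty$, and the constant $u_0-u$ if $\kappa=\infty$. The case $u<u_0$ is symmetric.

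(i) We may assume that $L>0$. Extend $\phi$ to $\R$ with slope $L$. Choose $z_u$ with $\phi(z_u)=u$, and take $H_u=L(a-z_u)$. (Since $a$ is bounded, the original interval can be taken bounded, so $z_u$ exists.)

(ii) Let $z_u(s)$ solve $F(z_u(s),s)=u$. This function is $(\kappa L'/L)$-Lipschitz on $[0,1]$, and we extend it by constants. Take $H_u=L(a(\bx)-z_u(x_1))$.

(iii) For $|u|\le B$, take $H_u=a-ub=b\,(g-u)$.

(iv) For $u\in[0,1]$, take $H_u=2\sum_j\one(g_j(x_j)>u)-(2k-1)$. It is at least $1$ where $g>u$, and at most $-1$ elsewhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
It is enough to prove the upper bounds for CART. Indeed, by \eqref{eq:d}, multiplying $g_c$ by $\frac43$ bounds the oracle risk of C4.5 at $M$ by $\frac43$ times that of CART at $\frac34M$.

For $c\in\cC$, let $z_c=\inf\{z:\phi(z)\ge c\}$. Take $g_c=\lambda(a-z_c)/2$ and $q_c=\lambda^2V^2/16$, with $\lambda>0$. Since $\phi$ is nondecreasing,
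\begin{equation}\label{eq:link}
(\mu^*-c)^2-2(\mu^*-c)g_c=|\mu^*-c|\big(|\mu^*-c|-\lambda|a-z_c|\big).
\end{equation}

(a) Here $\phi(z_c)=c$. Let $\lambda=L\delta^{\alpha-1}$. Then \eqref{eq:link} is at most zero if $|a-z_c|\ge\delta$, and at most $L^2\delta^{2\alpha}$ otherwise. Take $\delta=V/\sqrt M$.

(b) Let $\lambda=2/\delta$. Again \eqref{eq:link} is at most zero if $|a-z_c|\ge\delta$. Otherwise both $c$ and $\mu^*$ lie in $[\phi(a-\delta),\phi(a+\delta)]$, so \eqref{eq:link} is at most $2(\phi(a+\delta)-\phi(a-\delta))$. This does not depend on $c$, and its expectation is at most $8B\delta$. Hence $\Phi(M)\le8B\delta+V^2/(4\delta^2M)$. Optimize over $\delta$.

(c) The upper bound is (a). For the lower bound, let $n=\lceil\sqrt{8M}\rceil$, $k'=\min\{k,n+1-k\}$ and $Z=\sum_{k=1}^nk'\ge n^2/4$. Under $Q$, draw $k\in\{1,\dots,n\}$ with probability $k'/Z$. Then let $(x_1,x_2)$ be $(k/n,(k-1)/n)$ or its mirror image, with equal probability. Thus $\mu^*=\pm\sqrt v$, where $v=n^{-2\alpha}/4$.

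A split between $(k-1)/n$ and $k/n$ has an indicator whose covariance with $\mu^*$ is $\sqrt v\,k'/(2Z)$ in absolute value. Each of its sides has probability at least $k'^2/(2Z)$, so the indicator has variance at least $k'^2/(4Z)$. Hence $G(Q)\le v/Z\le v/(2M)$, and Lemma~\ref{lmm:gain} gives $\Phi^*(M)\ge v/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(a) By \eqref{eq:oracle} and Lemma~\ref{lmm:average}(a), it suffices to show that $\Phi^*(M)\to0$. If not, Lemma~\ref{lmm:dual} gives distributions $Q_n$ with $\inf_n\Var_{Q_n}(f)>0$ and $G(Q_n)\to0$. A subsequence converges weakly to some $Q$, and $\Var_Q(f)>0$ by continuity.

Let $I$ be a bounded interval with $\cX_0\subset I^{p_0}$. For any polynomial $\psi$,
\[
|\Cov_{Q_n}(f,\psi(x_j))|\le\int_I|\psi'(s)|\,|\Cov_{Q_n}(f,\one(x_j>s))|\,ds\le\sqrt{G(Q_n)}\int_I|\psi'|\to0 .
\]
So $\Cov_Q(f,\psi(x_j))=0$. Polynomials are dense in $L_2$ of each marginal, and hence $Q$ is masking. This is a contradiction.

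(b) Since $y$ is binary and $\E(y\mid x_j)$ is constant, each single variable $x_j$ is independent of $y$. Condition on the responses. For a set $I$ of observations, let $Z_I$ be the best gain on $I$ offered by one independent uniform variable. Choose a quantile $z_I$ with
\[
\PP(Z_I\ge z_I)\ge N^{-2}\ge\PP(Z_I>z_I).
\]
With probability at least $1-2^Ne^{-N^2}$, every $I$ has an appended variable with gain at least $z_I$.

Now condition also on the appended variables. Let $T'$ be the tree fully grown from these variables alone. It has fewer than $2N$ nodes. For each $j\le p_0$, the values $x_{1j},\dots,x_{Nj}$ are still i.i.d., so they are distributed as a monotone function of independent uniform variables. A monotone map can only reduce the set of available splits. Hence $x_j$ offers a gain above $z_I$ at a given node $I$ of $T'$ with probability at most $N^{-2}$.

With probability at least $1-2^Ne^{-N^2}-2p_0/N$, no original variable is strictly better than all the appended ones at any node of $T'$. By the tie-breaking rule, the fully grown tree then equals $T'$. The output of any pruning is a function of the appended variables, which are independent of $f$. Its squared error is therefore at least $\Var_Q(f)$.
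\end{proof}

\section{Random forests}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
By convexity, it suffices to treat one tree. Its subsample is i.i.d.\ of size $a_N$. The events in the proof of Theorem~\ref{thm:oracle} and the quantities $\zeta_k$ depend only on this subsample, and we condition on it.

The inequality \eqref{eq:step} holds when $G_k$ is computed from the offered variables only. In each node, a variable attaining $G(Q_\bt)$ is offered with probability at least $m/p$. Hence
\[
\E(v_{k-1}-v_k\mid T_{k-1})\ge\frac23\cdot\frac mp\,G_k-C\zeta_k^2 .
\]
The recursion in the proof of Theorem~\ref{thm:training} is linear. It therefore holds in expectation, with $D_k$ an $(mM_k/p)$-deficit. The rest of the proof of Theorem~\ref{thm:oracle} is unchanged.
\end{proof}

\end{document}
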